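# GemNet Revisited: A Short Proof of Exact Strategy-Proofness Through Grid Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** GemNet [Wang, Jiang, and Parkes, 2024] designs multi-bidder auctions by learning a menu for each bidder and then adjusting prices on a grid of values. Its main theorem says that the adjusted menus never over-allocate an item, on or off the grid, and define an exactly strategy-proof auction. We give a short, self-contained proof for any number of additive or unit-demand bidders, with the original safety margins. The proof rests on one observation: a single grid step cannot undo the required utility margin, so a bidder makes the same choice at neighboring grid points, and hence at all of its values. The argument avoids an estimate in the original proof that fails for additive bidders. It also reveals a limitation of the theorem: an auction that meets the margin constraints at every grid point earns no positive revenue.

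## 1 Introduction

Revenue-optimal auctions are well understood for one item [Myerson, 1981] and much less so for several. This has motivated automated mechanism design [Conitzer and Sandholm, 2002] and, more recently, auctions represented by neural networks [Dütting et al., 2024]. A natural way to make a learned auction *strategy-proof* (SP) is to let each bidder choose from a menu that depends only on the other bids. With several bidders, however, the separate choices may claim more of an item than exists. Menus that avoid this are called *compatible*.

Wang, Jiang, and Parkes [2024] address this problem with GemNet. After training, a sequence of mixed-integer linear programs (MILPs) changes the prices so that, at each point of a grid, every bidder prefers a compatible menu element by a safety margin. Their main result (Theorems 4–6 of their paper) is that the menus are then compatible on the whole continuous domain and that the auction is exactly SP.

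The only proof we know is the original one, which has three stages. It first treats two bidders, expanding the change in utility across a grid cell into four terms. It then treats $n$ bidders by contradiction, locating the first bidder to exceed the supply and distinguishing two cases. Finally, it checks that the price transformation preserves the conditions of the menu characterization of Hammond [1979]. The first stage uses the bound $|\Delta v^{\mathsf T}\alpha|\le\|\Delta v\|_\infty$ for a bundle $\alpha$. This is valid for unit-demand bidders, but it can fail by a factor of $m$ for additive bidders with $m$ items.

**Our Contributions.** The original proof examines one grid cell at a time. We use the fact that all of a bidder's own grid values face the *same* adjusted menu. A grid step of length $\epsilon$ changes a difference of utilities by at most $\epsilon$, and the margin exceeds $\epsilon$. The preferred element therefore never changes along the grid, and by convexity it does not change between grid points either (Lemma 2).

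Strategy-proofness is then immediate, because a bidder's report has no effect on its own outcome. Compatibility follows from a running sum. The proof needs no separate two-bidder theorem, no case analysis, and no characterization of SP mechanisms, and it covers additive bidders without enlarging the margins.

Our hypotheses are the MILP constraints on which the original proof relies. Wang et al. do not specify where the grid sits relative to the boundary of the domain. We cover every placement for unit-demand bidders and for at most two items. With three or more additive items, a condition on the placement is needed for the statement to be true (Appendix A.1). Any grid that includes the endpoints satisfies it.

### 1.1 Additional related work

Menu representations of SP mechanisms go back to Hammond [1979], and Dütting et al. [2024] and Shen et al. [2019] learn menus for a single bidder. Comparing a margin with a Lipschitz constant to show that a maximizer is stable is a standard method in certified robustness [Tsuzuku et al., 2018]. We follow Wang et al. in using it for changes in the *other* bidders' values, and in using the supply margin to absorb changes in the bundles. Our other tools are also standard: a locally constant function on a connected graph is constant, and affine inequalities pass to convex hulls. What we add is the observation that GemNet's constraints allow these tools to be applied.

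Recent work certifies auctions on continuous domains by other means. Guo et al. [2026] verify and repair the monotonicity of learned single-item auctions, and Sun [2026] certifies the compatibility of explicit menus for two bidders and two items. Ma [2026] computes upper bounds on the revenue of SP auctions, to which we return in Sec. 4.1.

## 2 Preliminaries

**Sealed-Bid Auction.** There are $n$ bidders and $m$ items. The value $v_i$ and bid $b_i$ of bidder $i$ lie in $V_i=[0,v_{\max}]^m$. We write $V=\prod_iV_i$ and use the subscript $-i$ for the other bidders.

A *bundle* is a vector $\alpha\in[0,1]^m$ of allocation probabilities. For a unit-demand bidder its entries sum to at most 1, while for an additive bidder there is no further restriction. In both cases, bundle $\alpha$ at price $\beta\in\mathbb R$ gives utility $v_i^{\mathsf T}\alpha-\beta$. Inequalities and minima of vectors are taken item by item, with scalars read as constant vectors.

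An auction assigns each bidder a bundle and a price at each bid profile. It is *feasible* if the bundles always sum to at most 1. It is *SP* if truthful bidding maximizes each bidder's utility whatever the others bid. It is *individually rational* (IR) if truthful bidding always gives non-negative utility.

**Menu-Based Auction Design.** A *menu* is a finite list of bundle–price pairs, called its *elements*. A menu-based auction gives each bidder an element that maximizes its utility according to its bid.

**Definition 1 [Menu compatibility].** *The bidders' menus are compatible at $b\in V$ if every selection of utility-maximizing elements, one per bidder, has bundles summing to at most 1.*

## 3 The Menu Networks and Price Transformation

This section restates the construction of Wang et al. [2024, Sec. 3].

### 3.1 Learned Menus

When the others bid $y\in V_{-i}$, the networks offer bidder $i$ the elements $(\alpha_i^{(k)}(y),\beta_i^{(k)}(y))$ for $k=1,\dots,K$. Element $K$ is the *null element* $(0,0)$. All we need from training is Lipschitz continuity, with constants $L_a>0$ and $L_p\ge0$:

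$$
\|\alpha_i^{(k)}(y)-\alpha_i^{(k)}(y')\|_\infty\le L_a\|y-y'\|_\infty,
\qquad
|\beta_i^{(k)}(y)-\beta_i^{(k)}(y')|\le L_p\|y-y'\|_\infty .
\tag{1}
$$

### 3.2 Price Adjustment

**Grid.** Each bidder's grid is $G^m$, where $G\subset[0,v_{\max}]$ is finite and consecutive points of $G$ are at most $\epsilon$ apart. The first and last points of $G$ lie within $\rho\le\epsilon/2$ of $0$ and $v_{\max}$, respectively. The usual grid $\{0,\epsilon,\dots,v_{\max}\}$ has $\rho=0$. For additive bidders we require $m\rho\le\epsilon$. This is automatic if $\rho=0$ or $m\le2$, and it cannot be dropped (Appendix A.1).

**Safety margins.** The margins are those of Wang et al.:

$$
s_f=\tfrac12 n\epsilon L_a,
\qquad
s_m=\epsilon+\epsilon\,(mv_{\max}L_a+L_p)+\tfrac12 m\epsilon^2L_a .
$$

The programs treat $1-s_f$ as the available supply, so $s_f\le1$ is understood.

**The programs.** Bidders are processed in the order $1,\dots,n$. For each grid profile $w_{-i}$ of the others, one MILP chooses price adjustments $\Delta\beta_i^{(k)}(w_{-i})$, leaving the null element unchanged. Under these adjustments, the utility of element $k$ at own value $x$ and other bids $y$ is

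$$
u_i^{(k)}(x,y)=x^{\mathsf T}\alpha_i^{(k)}(y)-\beta_i^{(k)}(y)-\Delta\beta_i^{(k)}(w_{-i}).
$$

We say that $k$ *leads by $s$* at $(x,y)$ if $u_i^{(k)}(x,y)-u_i^{(l)}(x,y)\ge s$ for all $l\ne k$.

The MILP requires that, for every $w_i\in G^m$, some element $k_i(w)$, with bundle $a_i=\alpha_i^{(k_i(w))}(w_{-i})$, satisfies

$$
k_i(w)\ \text{ leads by } s_m \text{ at } (w_i,w_{-i}),
\tag{L}
$$

$$
a_i+\min\bigl(1-s_f,\ a_1+\dots+a_{i-1}+r_i\bigr)\le1-s_f .
\tag{C}
$$

Here $a_1,\dots,a_{i-1}$ are the bundles that the earlier bidders choose at $w$. The vector $r_i\ge0$ is the total that the later bidders choose at $w$ from their still unadjusted menus.

In the notation of Wang et al., (C) is the test for a compatible element, and the binary variables select one element that passes it. Constraint Sets 1 and 2 then set $U_{(\ell)}$ equal to that element's utility and bound every other utility by $U_{(\ell)}-s_m$, which is (L).

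The conditions can always be met: if every non-null element is priced at $mv_{\max}+s_m$, the null element satisfies both. The MILP minimizes the total absolute adjustment, but our results hold for any feasible solution.

**Deployment.** Given bids $b$, round each coordinate to a nearest point of $G$, breaking ties by a fixed rule. This gives a grid profile $w$ with $\|b-w\|_\infty\le\epsilon/2$, where $w_{-i}$ depends only on $b_{-i}$. Bidder $i$ receives its best element from the network's menu at $b_{-i}$, with prices adjusted by $\Delta\beta_i^{(k)}(w_{-i})$.

## 4 Exact Strategy-Proofness

We first show that a bidder's choice does not depend on its own value. Compatibility and strategy-proofness both follow from this.

**Lemma 2 [One Choice per Menu].** *Let $w$ be a grid profile, and let $y\in V_{-i}$ satisfy $\|y-w_{-i}\|_\infty\le\epsilon/2$. Then $k_i(w)$ is the unique best element at $(x,y)$ for every $x\in V_i$.*

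*Proof.* Write $k=k_i(w)$, and first hold the other bids at $w_{-i}$. Each difference $u_i^{(k)}-u_i^{(l)}$ is affine in the bidder's own value, and its gradient is a difference of two bundles, so it lies in $[-1,1]^m$. One grid step in one coordinate therefore changes this difference by at most $\epsilon<s_m$.

So if $k$ leads by $s_m$ at a grid point, it is still strictly best at each neighbor, and (L) at that neighbor says that it again leads by $s_m$. The grid is connected, so $k$ leads by $s_m$ on all of $G^m$. Since the differences are affine, it leads by $s_m$ on the convex hull of $G^m$.

If $\rho=0$, this hull is $V_i$. In general, $x$ is within $\ell_\infty$-distance $\rho$ of the hull, and moving from the hull to $x$ reduces the lead by at most $\epsilon$: the loss is at most $m\rho$ for an additive bidder and $2\rho$ for a unit-demand bidder. By (1), replacing $w_{-i}$ with $y$ then changes each utility by at most $\frac\epsilon2(mv_{\max}L_a+L_p)$. Hence at $(x,y)$, element $k$ leads by

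$$
s_m-\epsilon-\epsilon\,(mv_{\max}L_a+L_p)=\tfrac12m\epsilon^2L_a>0. \qquad\square
$$

The next statement contains Theorems 4 and 5 of Wang et al.

**Theorem 3 [$n$-Bidder Menu Compatibility].** *Let $w$ be a grid profile. The menus with the price adjustments of $w$ are compatible at every $b\in V$ with $\|b-w\|_\infty\le\epsilon/2$.*

*Proof.* Let $S_i=a_1+\dots+a_i$, so that $S_0=0\le1-s_f$. If $S_{i-1}\le1-s_f$, then the minimum in (C) is at least $S_{i-1}$, and (C) gives $S_i\le1-s_f$. Thus $S_n\le1-s_f$. By Lemma 2, bidder $i$ chooses element $k_i(w)$ at $b$, and by (1) the chosen bundles sum to

$$
\sum_{i=1}^n\alpha_i^{(k_i(w))}(b_{-i})\ \le\ S_n+\tfrac12n\epsilon L_a\ =\ S_n+s_f\ \le\ 1. \qquad\square
$$

We now obtain their Theorem 6.

**Theorem 4 [Exact Strategy-Proofness].** *The GemNet auction is feasible, SP, and IR on all of $V$.*

*Proof.* Theorem 3 gives feasibility. Fixing $b_{-i}$ fixes $w_{-i}$ and bidder $i$'s adjusted menu. By Lemma 2, every report of bidder $i$ selects the same element of this menu, so no misreport is profitable. That element is best at the true value, where the null element has utility 0, so the auction is IR. $\square$

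### 4.1 Discussion

**What the constraints imply.** Lemma 2 also limits the auctions to which the theorem applies.

**Corollary 5 [No Revenue].** *Under (L), each bidder either receives the null element or pays a negative price.*

*Proof.* Take $x=0$ in Lemma 2. If the chosen element is not null, it strictly beats the null element at value zero, so its price is negative. $\square$

The corollary is a property of the constraints, whichever proof is used. It follows that the auctions with positive revenue that Wang et al. report on continuous domains cannot satisfy (L) throughout a grid of this kind. There is independent evidence that they lie outside the guarantee. For three additive bidders and five uniform items, Ma [2026] reports an upper bound of 2.92 on the revenue of any SP and IR auction, whereas the revenue reported for GemNet is 3.1237. We have not checked that computation and do not rely on it.

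**Computational shortcuts.** Wang et al. describe shortcuts that waive (L) at some grid points. They skip the MILP where the menus are already compatible, impose "keep-choice" constraints that carry no margin, and adjust only one bidder when $n=2$. Their proof, like ours, uses (L) for every bidder at every grid point. Theorem 4 applies to the output of a shortcut whenever that output still satisfies (L) and (C). Otherwise the conclusion can fail (Appendices A.2 and A.3).

**Irregular grids.** Suppose that any two bundles in a menu are at $\ell_1$-distance at most 2. This holds for unit-demand bidders, for $m\le2$, and whenever the original estimate $|\Delta v^{\mathsf T}\alpha|\le\|\Delta v\|_\infty$ is valid. Moving directly from $w_i$ to a bid within $\epsilon/2$ then reduces the lead by at most $\epsilon$, so the final calculation in Lemma 2 applies to that bid without using any other grid point. In this case, Theorem 3 needs (L) and (C) only at $w$. It therefore also holds for adaptive grids, with local values of $\epsilon$, $L_a$, and $L_p$.

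## 5 Closing Remarks

GemNet's guarantee follows from the fact that its utility margin exceeds its grid spacing. This fixes each bidder's choice across all of its own values, after which strategy-proofness is immediate and compatibility is a running sum. The same fact rules out positive revenue. A price transformation that certifies profitable auctions must allow near-ties at grid points close to a decision boundary, and must ensure feasibility for each choice that a bidder might make there. Finding such a transformation that scales to large learned menus is a natural direction for future work.

## A Counterexamples

These examples mark the limits of the theorem and are not used in its proof. Each has two additive bidders, $v_{\max}=1$, and $\epsilon=0.1$. Each menu consists of the null element and one offer. The bundles are constant, so we may take $L_a=0.01$, which gives $s_f=0.001$. Where the prices are constant, we take $L_p=0.01$.

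### A.1 The placement of the grid

Let $m=3$ and $G=\{0.05,0.15,\dots,0.95\}$, so that $m\rho=0.15>\epsilon$ and $s_m=0.10415$. Offer each bidder the bundle $(1,1,1)$ at price $2.98$.

On the grid, the offer has utility at most $2.85-2.98=-0.13$. The null element thus satisfies (L) and (C) everywhere, and the MILPs change no price. When both bidders bid $(1,1,1)$, both strictly prefer the offer, and every item is allocated twice.

### A.2 Grid compatibility without a utility margin

Let $m=1$ and $G=\{0,0.1,\dots,1\}$. Offer each bidder the item with probability $3/4$, at price $\frac34(b_2+0.03)$ for bidder 1 and $\frac34(b_1-0.07)$ for bidder 2. Bidder 1 accepts when $b_1-b_2>0.03$, and bidder 2 accepts when $b_1-b_2<0.07$.

Exactly one bidder accepts at each grid profile. No price changes if the MILPs are skipped for this reason, or if keep-choice constraints are used at all grid points. At $b=(0.52,0.47)$ both bidders accept, and the total allocation is $3/2$.

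### A.3 Adjusting only one of two bidders

Keep the grid and bundles of A.2, with constant prices $-1$ for bidder 1 and $0.015$ for bidder 2, and adjust only bidder 1.

At $w_2=0$, bidder 2 declines. Bidder 1's offer then satisfies (L) and (C) for every $w_1$, so its price is unchanged. At $b_2=0.04$, which rounds to $0$, both bidders accept, and the total allocation is again $3/2$.
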